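\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}
\title{Non-monotone DR-submodular Maximization with the Optimal
Value-Dependent Guarantee in a Linear Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal DR-submodular Maximization in Linearly Many Queries}
\institute{}
\maketitle

\begin{abstract}
We consider the maximization of a non-monotone DR-submodular function $f$ over
the integer points of an $n$-dimensional box $[\zero,\bB]$ with longest side
$B$. For non-negative $f$, double greedy algorithms reach ratio $1/2$ with
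$O(n\log B)$ value queries. We give a randomized algorithm that makes at most
$28n$ queries for every $B$, allows $f$ to be negative, and misses the optimum
by at most $D_0D_1/(D_0+D_1)$ in expectation, where $D_0=\OPT-f(\zero)$ and
$D_1=\OPT-f(\bB)$. For non-negative $f$ this implies ratio $1/2$, and ratio
$1/(2-\beta)$ whenever $f(\bB)\ge\beta\,\OPT$. For profit maximization in
social networks it guarantees a positive expected profit whenever a profitable
strategy exists. The guarantee is optimal for all values of $D_0$ and $D_1$,
the number of queries is optimal up to a constant factor, and no deterministic
algorithm attains the guarantee with a number of queries independent of $B$.
If only the ratio $1/2$ is wanted, we show that $2n$ queries suffice.
\end{abstract}

\section{Introduction}

Submodular functions describe objectives in which a resource is worth less the
more one already has. For a non-negative submodular set function on $n$
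elements, the randomized double greedy algorithm obtains half of the optimum
with about $2n$ value queries \cite{bfns}, and a better constant requires
exponentially many queries \cite{fmv}.

When each resource can be bought in many units, the natural domain is a box
$[\zero,\bB]$ of the integer lattice, and the natural objectives are the
DR-submodular functions \cite{sy15}. Motivated by the profit of an advertising
campaign, Gu, Gao, Huang and Wu \cite{gu} proposed a binary search version of
double greedy. Their main theorem states that it is a $1/2$-approximation for
non-negative functions with $O(n\log B)$ queries, where $B$ is the longest side
of the box. The same bound follows from a reduction of Ene and Nguyen
\cite{en}.

This theorem has two weaknesses when the box is large. The number of queries
grows with $B$. Also, a profit is negative when too much is bought, so the
hypothesis fails. A guarantee that needs no hypothesis on signs is expressed
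through the deficits of the two corners,
\[
D_0=\OPT-f(\zero),\qquad D_1=\OPT-f(\bB).
\]
It asks that the output $\bx$ satisfy
\begin{equation}\label{eq:main}
\OPT-\Ex[f(\bx)]\le\frac{D_0D_1}{D_0+D_1},
\end{equation}
where $0/0$ is read as $0$. If $\OPT>0$, $f(\zero)\ge\alpha\,\OPT$ and
$f(\bB)\ge\beta\,\OPT$ with $\alpha,\beta<1$ of any sign, then \eqref{eq:main}
gives the ratio $(1-\alpha\beta)/(2-\alpha-\beta)$. The case $\alpha=\beta=0$
is the ratio $1/2$. Earlier methods give \eqref{eq:main} with $O(n\log B)$
queries (see Section~\ref{sec:related}). We obtain it, with no error term, from
a constant number of queries per coordinate.

Our results are the following.
\begin{itemize}
\item A randomized algorithm achieves \eqref{eq:main} for every real-valued
DR-submodular function with at most $28n$ queries (Theorem~\ref{thm:main}). It
needs no knowledge of $D_0$ or $D_1$.
\item The ratio $1/2$ alone can be achieved with $2n$ queries on every box
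(Theorem~\ref{thm:two}), which is the cost of double greedy for set functions.
\item Theorem~\ref{thm:main} is tight in three respects. The right side of
\eqref{eq:main} cannot be lowered by a constant with subexponentially many
queries. On every box, $\Omega(n)$ queries are needed. A deterministic
algorithm needs $\Omega(\log\log\log B)$ queries for \eqref{eq:main}, even if
$n=1$.
\end{itemize}

Binary search is used in earlier work to locate a point of each coordinate
where the two greedy solutions are in balance. We show that if this point is
away from the ends of the range, a coarse bracket around it is enough. Near an
end it can lie at any scale, and finding the scale takes an unbounded number of
queries. We do not look for it. A single uniformly random probe finds a hidden
peak of height $M$ often enough to gain on the order of $M^2$, in suitable
units, and this is all that \eqref{eq:main} demands.

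Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
fixes notation. Section~\ref{sec:profit} states the consequence for profit
maximization. Section~\ref{sec:alg} contains the main algorithm and its
analysis, Section~\ref{sec:two} the two-query variant, and
Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Feige et al.\ \cite{fmv} gave constant factor algorithms for unconstrained
submodular maximization and proved the barrier $1/2$. Buchbinder et al.\
\cite{bfns} reached the barrier with double greedy. We use their scheme of two
converging solutions, and their analysis by a hybrid of the optimum and the
current solutions. Qi \cite{qi} refined the analysis by weighting the gains of
the two solutions by $1/r$ and $r$, for all $r$ at once. This refinement is the
source of \eqref{eq:main}. Mualem and Feldman \cite{mf} proved hardness
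$1/(2-\beta)$ for functions of monotonicity ratio $\beta$. Li et al.\ \cite{li}
showed that any constant ratio above $1/4$ needs $\Omega(n/\log n)$ queries.

On the integer lattice, Gottschalk and Peis \cite{gp} analyzed a
pseudopolynomial double greedy. Soma and Yoshida \cite{sy17} obtained ratio
$1/(2+\epsilon)$ in roughly $O(\frac n\epsilon\log^2B)$ time, and noted that
non-negativity is needed only at $\zero$ and $\bB$. Ene and Nguyen \cite{en}
encode the problem as a set function on $O(n\log B)$ elements. Together with
the weighted analysis, their encoding gives \eqref{eq:main} with $O(n\log B)$
queries. We know of no published bound below $O(n\log B)$ \cite{en,gu}, even
for the exact ratio $1/2$.

On real boxes, Niazadeh et al.\ \cite{nrw} and Bian et al.\ \cite{bbk} reach
ratio $1/2$ up to an additive error. For Lipschitz DR-submodular functions,
the former use binary search and $O(n\log(n/\epsilon))$ time. They also
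formulate each step as a game on one coordinate, and our
Lemma~\ref{lem:telescope} follows that formulation. Buchbinder and Feldman
\cite[Theorem~2.5]{bf} obtain the weighted guarantee on real boxes up to an
error $O(\epsilon)\OPT$ with $O(n\log(n/\epsilon))$ evaluations. Chen et al.\
\cite{cfk} obtain ratio $1/2-\epsilon$ in few parallel rounds, with a number of
queries that grows with $1/\epsilon$.

\section{Preliminaries}\label{sec:prelim}

Let $E$ be a set of $n$ coordinates, let $\bB=(B_e)_{e\in E}$ be a vector of
positive integers, and let $\chi_e$ be the $e$th unit vector. A real function
$f$ on $\{\bx\in\mathbb Z^E:\zero\le\bx\le\bB\}$ is \emph{DR-submodular} if
\[
f(\bx+\chi_e)-f(\bx)\ge f(\by+\chi_e)-f(\by)
\quad\text{whenever }\zero\le\bx\le\by\le\bB-\chi_e .
\]
Its maximum is $\OPT$. A query returns the exact value of $f$ at one lattice
point. Arithmetic operations, rounding, and drawing a uniform real number have
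unit cost. We write $t^+=\max\{t,0\}$.

It is convenient to rescale each coordinate to $[0,1]$. The \emph{grid} of
coordinate $e$ is $\{0,1/B_e,\dots,1\}$. For a grid point $t$, let
$f_{\bx,e}(t)$ be the value of $f$ at $\bx$ with its $e$th entry replaced by
$tB_e$. Extend $f_{\bx,e}$ to $[0,1]$ by linear interpolation, so that one
evaluation costs at most two queries. DR-submodularity gives
\begin{equation}\label{eq:dr}
f_{\bx,e}\text{ is concave, and }f_{\bx,e}-f_{\by,e}
\text{ is non-decreasing if }\bx\le\by .
\end{equation}

A pair $(g,h)$ of real functions on $[0,1]$ is \emph{admissible} if both are
concave, $g-h$ is non-decreasing, $g(0)\ge0$ and $h(1)\ge0$. The \emph{loss} of
choosing $t$ in place of $o$ is
\[
L(o,t)=\begin{cases}g(o)-g(t)&\text{if }t\le o,\\
h(o)-h(t)&\text{if }t\ge o.\end{cases}
\]
The \emph{reflection} of $(g,h)$ is the pair $\tilde g(t)=h(1-t)$,
$\tilde h(t)=g(1-t)$. It is admissible, and its loss at $(1-o,1-t)$ is
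$L(o,t)$.

\section{Profit Maximization Problem}\label{sec:profit}

The following problem was posed in \cite{gu}, in the bipartite influence model
of \cite{agt}.

\begin{definition}[Profit Maximization]
We are given a set $E$ of channels and a set $T$ of customers. Customer $t$
follows the channels in $\Gamma(t)\subseteq E$. Channel $e$ can run up to $B_e$
advertisements at cost $\delta_e\ge0$ each. The $i$th of them convinces each
follower independently with probability $p_e^i$, where
$p_e^1\ge p_e^2\ge\cdots$. The task is to maximize
\[
f(\bx)=\sum_{t\in T}\Bigl(1-\prod_{e\in\Gamma(t)}\prod_{i=1}^{\bx(e)}
(1-p_e^i)\Bigr)-\sum_{e\in E}\delta_e\,\bx(e)
\]
over integer vectors $\zero\le\bx\le\bB$.
\end{definition}

This function is DR-submodular \cite[Theorem~1]{gu} and has $f(\zero)=0$, but
it can be negative. Without non-negativity, the unweighted analysis of double
greedy yields only $\OPT/2+f(\bB)/4$. That bound is non-positive as soon as
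$\sum_e\delta_eB_e\ge3|T|$. Substituting $D_0=\OPT$ and $D_1=\OPT-f(\bB)$ in
Theorem~\ref{thm:main} below gives a bound that stays positive.

\begin{corollary}
If $\OPT>0$, then $28|E|$ evaluations of the profit suffice to find a strategy
with expected profit at least $\OPT^2/(2\,\OPT-f(\bB))$, whatever the
capacities are.
\end{corollary}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:frame} is the double greedy scheme with the treatment of a
single coordinate left open. Besides $\bx\le\by$, it keeps numbers
$X\le f(\bx)$ and $Y\le f(\by)$. By \eqref{eq:dr}, every pair $(g,h)$ that it
forms is admissible.

\begin{algorithm}[htbp]
\caption{Double Greedy Scheme}\label{alg:frame}
\textbf{Input:} $f$, $\bB$, and numbers $X_0\le f(\zero)$, $Y_0\le f(\bB)$
\begin{algorithmic}[1]
\STATE $\bx\leftarrow\zero$, $\by\leftarrow\bB$, $X\leftarrow X_0$,
$Y\leftarrow Y_0$
\FOR{$e\in E$}
\STATE Let $g=f_{\bx,e}-X$ and $h=f_{\by,e}-Y$.
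\STATE Choose a grid point $Z$ and numbers $\gamma\le g(Z)$, $\eta\le h(Z)$.
\STATE $\bx(e)\leftarrow ZB_e$, $\by(e)\leftarrow ZB_e$,
$X\leftarrow X+\gamma$, $Y\leftarrow Y+\eta$
\ENDFOR
\RETURN $\bx$
\end{algorithmic}
\end{algorithm}

In this section $X_0=f(\zero)$ and $Y_0=f(\bB)$, and line~4 works as follows.
Algorithm~\ref{alg:select} returns a point $z\in[0,1]$. We \emph{round} $z$ at
random to a neighboring grid point $Z$, so that $\Ex[Z\mid z]=z$. We then query
$\gamma=g(Z)$ and $\eta=h(Z)$. Thus $X=f(\bx)$ and $Y=f(\by)$ at all times, and
$g(0)=h(1)=0$.

Algorithm~\ref{alg:select} uses the notation
\[
\kappa=\frac1{64},\qquad t_i=\frac{2^i}{1+2^i}\quad(-8\le i\le8),\qquad
\psi(t)=(1-t)^2g(t)-t^2h(t).
\]

\begin{algorithm}[htbp]
\caption{\textsc{Select}$(g,h)$}\label{alg:select}
\begin{algorithmic}[1]
\STATE \textbf{if} $g(\kappa)\le\kappa^2h(0)/2$ \textbf{then return}
\textsc{End}$(g,h)$
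\STATE \textbf{if} $h(1-\kappa)\le\kappa^2g(1)/2$ \textbf{then return}
$1-\textsc{End}(\tilde g,\tilde h)$
\STATE By bisection on $i$, find $m=t_i$ and $k=t_{i+1}$ with
$\psi(m)\ge0\ge\psi(k)$.
\STATE $u\leftarrow\frac{g(k)-g(m)}{k-m}$, $v\leftarrow\frac{h(m)-h(k)}{k-m}$
\STATE \textbf{if} $u(1-m)\le vm$ \textbf{then return} $m$
\STATE \textbf{if} $u(1-k)\ge vk$ \textbf{then return} $k$
\RETURN $u/(u+v)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\textsc{End}$(g,h)$}\label{alg:end}
\begin{algorithmic}[1]
\STATE $a\leftarrow g(\kappa)^+/\kappa$, $b\leftarrow h(0)$
\STATE \textbf{if} $b=0$ \textbf{then return} $0$
\STATE Draw $\tau$ uniformly from $(0,\kappa]$.
\STATE $z_0\leftarrow\frac{a}{a+b}$,
$z_1\leftarrow\min\bigl\{\tau,\frac{g(\tau)^+}{8b\tau}\bigr\}$
\RETURN $z_1$ if $g(z_1)>g(z_0)$, and $z_0$ otherwise
\end{algorithmic}
\end{algorithm}

We first record some consequences of admissibility and reduce the analysis to
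one coordinate. These two lemmas do not assume $g(0)=h(1)=0$, and they are used
again in Section~\ref{sec:two}.

\begin{lemma}\label{lem:basic}
Every admissible pair has the following properties.
\begin{enumerate}
\item[(a)] $g(t)/t$ is non-increasing and $h(t)/(1-t)$ is non-decreasing.
\item[(b)] $h(t)\le h(0)+g(t)$ for all $t$, and $g(1)+h(0)\ge0$.
\item[(c)] $(1-t)g(t)+t\,h(t)\ge0$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from concavity and $g(0),h(1)\ge0$. For (b), use
$g(t)-h(t)\ge g(0)-h(0)\ge-h(0)$, and then take $t=1$. For (c), combine
$g(t)\ge t\,g(1)$ and $h(t)\ge(1-t)h(0)$ with (b). \qed
\end{proof}

\begin{lemma}\label{lem:telescope}
Let $r>0$. Suppose that in each iteration of Algorithm~\ref{alg:frame},
conditioned on the past, $2\,\Ex[L(o,Z)]\le\Ex[\gamma/r+r\eta]$ for every grid
point $o$. Then the output satisfies
\[
\Ex[f(\bx)]\ge\frac{2r\,\OPT+X_0+r^2Y_0}{(1+r)^2}.
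\]
\end{lemma}
\begin{proof}
Fix an optimal solution. Let $\bo$ agree with $\bx$ on the processed
coordinates and with this optimum on the others, so that $\bx\le\bo\le\by$.
Consider the iteration for $e$, and put $\phi=f_{\bo,e}$ and $o=\bo(e)/B_e$.
By \eqref{eq:dr}, both $g-\phi$ and $\phi-h$ are non-decreasing. Hence $f(\bo)$
decreases by $\phi(o)-\phi(Z)\le L(o,Z)$.

At the start $f(\bo)=\OPT$. At the end $\bo=\bx=\by$ and $X,Y\le f(\bx)$.
Summing over the iterations and writing $A=\Ex[f(\bx)]$, we get
$2(\OPT-A)\le(A-X_0)/r+r(A-Y_0)$, which rearranges to the claim. \qed
\end{proof}

For the next three lemmas, $(g,h)$ is admissible and $g(0)=h(1)=0$. Where $g$
and $h$ are non-negative, we write
\[
R(t)=\sqrt{g(t)h(t)}.
\]
The first of them shows that the bisection is well defined.

\begin{lemma}\label{lem:bracket}
If Algorithm~\ref{alg:select} reaches line~3, then
$\psi(t_{-8})\ge0\ge\psi(t_8)$.
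\end{lemma}
\begin{proof}
Let $s=g(\kappa)/\kappa$. The test in line~1 failed, so $h(0)<128s$. By
Lemma~\ref{lem:basic}, $s\ge g(1)\ge-h(0)$, and therefore $s>0$. At
$t=t_{-8}=1/257<\kappa$ we have $g(t)\ge s/257>0$ and
\[
h(t)\le h(0)+g(t)\le(128\cdot257+1)\,g(t)\le256^2g(t).
\]
This says $\psi(t)\ge0$. The other inequality follows by reflection. \qed
\end{proof}

\begin{lemma}\label{lem:interior}
If $z$ is returned in lines 5--7 of Algorithm~\ref{alg:select}, then
$g(z),h(z)\ge0$ and $L(o,z)\le R(z)$ for all $o\in[0,1]$.
\end{lemma}
\begin{proof}
Since $g-h$ is non-decreasing, $u+v\ge0$. By construction $z\in[m,k]$, and
\begin{equation}\label{eq:clip}
z<k\ \Rightarrow\ u(1-z)\le vz,\qquad z>m\ \Rightarrow\ u(1-z)\ge vz .
\end{equation}
Adding $t$ times the inequality of Lemma~\ref{lem:basic}(c) to $\psi(t)$ shows
that $(1-t)g(t)\ge\psi(t)$. Hence $g(m)\ge0$, and by reflection $h(k)\ge0$. If
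$z<k$, then \eqref{eq:clip} gives $v\ge(u+v)(1-z)\ge0$, so $h(m)\ge h(k)$.
Likewise, if $z>m$, then $u\ge0$ and $g(k)\ge g(m)$. By concavity, in all cases
\begin{equation}\label{eq:signs}
h(z)\ge h(k)\ge0,\qquad g(z)\ge g(m)\ge0 .
\end{equation}

\textbf{Case 1}: ($o\notin(m,k)$). Comparing slopes of chords gives
$L(o,z)\le u^+(1-z)$ if $o\ge k$, and $L(o,z)\le v^+z$ if $o\le m$. It also
gives $g(z)\ge uz$ and $h(z)\ge v(1-z)$.

If $m<z<k$, then $u,v\ge0$ and $u(1-z)=vz=\sqrt{uz\cdot v(1-z)}\le R(z)$. If
$z=m$, then $v\ge0$, and by \eqref{eq:clip} both bounds on the loss are at most
\[
vm\le\frac{m\,h(m)}{1-m}\le R(m),
\]
where the last step is $\psi(m)\ge0$. The case $z=k$ is the reflection of this
one.

\textbf{Case 2}: ($m<o<k$). By reflection we may assume $o\ge z$. The
definition of the $t_i$ gives $k(1-m)=2m(1-k)$, that is, $k-m=m(1-k)$. By
Lemma~\ref{lem:basic}(a),
\[
L(o,z)\le\frac{o-z}{z}\,g(z)\le\frac{k-m}{m}\,g(z)=(1-k)g(z).
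\]
From $\psi(k)\le0$ we get $g(k)\le h(k)/(1-k)^2$. Using the monotonicity of
$g-h$ and \eqref{eq:signs},
\[
g(z)\le h(z)+g(k)-h(k)\le h(z)+\Bigl(\frac1{(1-k)^2}-1\Bigr)h(k)
\le\frac{h(z)}{(1-k)^2}.
\]
Therefore $(1-k)g(z)\le R(z)$. \qed
\end{proof}

The following lemma is the main step. Here the inequality $L\le R$ may fail for
most outcomes, and a rare large gain makes up for it.

\begin{lemma}\label{lem:end}
Suppose $g(\kappa)\le\kappa^2h(0)/2$, and let $z$ be the output of
Algorithm~\ref{alg:end}. Then $g(z),h(z)\ge0$ always, and for all $o\in[0,1]$,
\begin{equation}\label{eq:step}
\Ex[L(o,z)]\le\sqrt{\Ex[g(z)]\,\Ex[h(z)]}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\kappa^2b/2\ge g(\kappa)\ge\kappa g(1)\ge-\kappa b$, so $b\ge0$. If
$b=0$, the concave function $g$ vanishes at $0$, $\kappa$ and $1$, and hence
everywhere. Then $z=0$, and both sides of \eqref{eq:step} are zero.

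Assume $b>0$. Then $a\le\kappa b/2$, $z_0\le\kappa/2$ and $a(1-z_0)=bz_0$. By
Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:gains}
g(z_0)\ge az_0,\qquad g(z_1)\ge z_1\frac{g(\tau)^+}{\tau}\ge8bz_1^2,\qquad
h(t)\ge b(1-t).
\end{equation}
In particular $g(z),h(z)\ge0$.

If $o\le t\le\kappa$ and $g(o)\ge0$, then concavity on $[o,1]$, together with
$g(1)\ge-b$ and $\frac{t-o}{1-o}\le t$, gives
\begin{equation}\label{eq:decay}
g(t)\ge g(o)-(g(o)+b)\,t .
\end{equation}
Taking $t=\kappa$ yields $(1-\kappa)g(o)\le\kappa b(1+\kappa/2)$. With
Lemma~\ref{lem:basic}(b), it follows that
\begin{equation}\label{eq:sup}
g\le2\kappa b\quad\text{and}\quad h\le(1+2\kappa)b
\qquad\text{on }[0,\kappa].
\end{equation}
For $o<t\le\kappa$, Lemma~\ref{lem:basic}(a) now gives
\begin{equation}\label{eq:left}
L(o,t)\le\frac{t-o}{1-o}\,h(o)\le t\,h(o)\le(1+2\kappa)bt .
\end{equation}
By \eqref{eq:gains}, $R(z_1)\ge\sqrt{8(1-\kappa)}\,bz_1\ge2(1+2\kappa)bz_1$.
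Hence
\begin{equation}\label{eq:half}
L(o,z_1)\le R(z_1)/2\qquad\text{whenever }o<z_1 .
\end{equation}
Let $Q$ denote the right side of \eqref{eq:step}. By the Cauchy--Schwarz
inequality, $\Ex[R(z)]\le Q$.

\textbf{Case 1}: ($g(o)\le a$). We show that $L(o,z)\le R(z)$ for every
outcome. If $o<z=z_1$, this follows from \eqref{eq:half}. Two subcases remain.

\textbf{Case 1.1}: ($o\ge z$). Since $g(z)\ge g(z_0)\ge az_0$, the loss is at
most $a(1-z_0)=bz_0$. If $z\le z_0$, then
$R(z)^2\ge az_0\cdot b(1-z_0)=(bz_0)^2$. Otherwise $z=z_1>z_0$, and
$R(z)\ge bz_1\ge bz_0$.

\textbf{Case 1.2}: ($o<z=z_0$). Here $a>0$, and we may assume $L(o,z)>0$. By
\eqref{eq:left}, $L(o,z)\le z\,h(o)$. By Lemma~\ref{lem:basic}(a),
$L(o,z)\le\frac{z-o}{1-z}h(z)$. Multiplying these bounds, we see that it
suffices to prove
\begin{equation}\label{eq:suff}
z(z-o)h(o)\le(1-z)g(z).
\end{equation}
The concave function $g(t)-at$ vanishes at $0$ and $\kappa$. Let $\xi\ge0$ be
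its value at $o$. Its value at $z\le\kappa/2$ is at least
$\xi\frac{\kappa-z}{\kappa-o}\ge\xi/2$. Therefore
\[
(1-z)g(z)\ge(1-z)az+(1-z)\xi/2\ge bz^2+\xi z^2 .
\]
On the other hand, $h(o)\le b+ao+\xi$ by Lemma~\ref{lem:basic}(b), and
$(z-o)(b+ao)\le bz$ because $a\le b$. So the left side of \eqref{eq:suff} is at
most $bz^2+\xi z^2$.

\textbf{Case 2}: ($M:=g(o)>a$). For $t\ge\kappa$ we have $g(t)\le at\le a$, so
$o<\kappa$. If $o\ge z$, the loss is at most $M$, since $g(z)\ge0$. If
$o<z=z_0$, it is at most $(1+2\kappa)M$ by \eqref{eq:left}, since $bz_0\le a$.
Together with \eqref{eq:half}, this gives
\begin{equation}\label{eq:peak}
\Ex[L(o,z)]\le(1+2\kappa)M+Q/2 .
\end{equation}

It remains to bound $Q$ from below. Let $p=\max\{o,M/(3b)\}$. By
\eqref{eq:sup}, $p\le\kappa$. Moreover $g(p)\ge M/2$. This is clear if $p=o$,
and otherwise \eqref{eq:decay} and \eqref{eq:sup} give
$g(p)\ge M-(1+2\kappa)M/3$.

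Put $s=M/(2p)$. Whenever $\tau\le p$, we have $g(\tau)/\tau\ge s$, and by
\eqref{eq:gains},
\[
g(z)\ge g(z_1)\ge s\min\Bigl\{\tau,\frac s{8b}\Bigr\}
\ge\frac\tau p\min\Bigl\{\frac M2,\frac{M^2}{32bp^2}\Bigr\}.
\]
For the other values of $\tau$ we have $g(z)\ge0$. Integrating over $\tau$ and
using $M/(3b)\le p\le1/64$,
\[
\Ex[g(z)]\ge\frac1{2\kappa}\min\Bigl\{\frac{Mp}2,\frac{M^2}{32bp}\Bigr\}
\ge\frac{M^2}{12\kappa b}.
\]
Since $h(z)\ge(1-\kappa)b$, we obtain
$Q^2\ge\frac{63}{12}M^2\ge4(1+2\kappa)^2M^2$. So the right side of
\eqref{eq:peak} is at most $Q$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every real-valued DR-submodular function $f$ on the integer points of
$[\zero,\bB]$, Algorithm~\ref{alg:frame} with Algorithm~\ref{alg:select} makes
at most $28n$ queries and $O(n)$ other operations on every run. Its output
satisfies
\[
\OPT-\Ex[f(\bx)]\le\frac{D_0D_1}{D_0+D_1}.
\]
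In particular, it is a $1/2$-approximation if $f(\zero),f(\bB)\ge0$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:interior} and \ref{lem:end} and reflection, the output $z$
of Algorithm~\ref{alg:select} always satisfies $g(z),h(z)\ge0$ and
\eqref{eq:step}. For a grid point $o$, the functions $g$, $h$ and $L(o,\cdot)$
are affine between consecutive grid points. Rounding therefore preserves their
expectations, and for every $r>0$,
\[
2\,\Ex[L(o,Z)]\le2\sqrt{\Ex[\gamma]\,\Ex[\eta]}\le\Ex[\gamma/r+r\eta].
\]
Lemma~\ref{lem:telescope} gives $\OPT-\Ex[f(\bx)]\le(D_0+r^2D_1)/(1+r)^2$. The
algorithm does not depend on $r$, so we may take $r=D_0/D_1$, which proves the
bound. If $D_0=0$ or $D_1=0$, let $r\to0$ or $r\to\infty$ instead.

For each coordinate, knowing $f(\bx)$ and $f(\by)$ costs two queries. (The
values $\gamma,\eta$ of the last iteration are not needed.) The values $g(1)$
and $h(0)$ cost two more, and $g(\kappa)$ and $h(1-\kappa)$ cost at most four.
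The bisection over $16$ intervals evaluates $g$ and $h$ at no more than five
points, including $m$ and $k$, which costs at most $20$ queries.
Algorithm~\ref{alg:end}, if it runs instead, costs at most six. The total is at
most $28$. \qed
\end{proof}

\begin{remark}
Only \eqref{eq:dr} was used. On a real box, no interpolation or rounding is
needed, and the same proof gives \eqref{eq:main} with $16n$ evaluations and
no smoothness assumption. This removes both the error term and the logarithmic
factor from \cite[Theorem~2.5]{bf}, at the price of randomization.
Theorem~\ref{thm:det} shows that this price is unavoidable.
\end{remark}

\section{Two Queries per Coordinate}\label{sec:two}

For the ratio $1/2$ we need Lemma~\ref{lem:telescope} only with $r=1$. We can
then avoid evaluating the current solutions and let $X$ and $Y$ be mere lower
estimates. An underestimate only makes $g(0)$ or $h(1)$ positive, which
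admissibility allows.

\begin{lemma}\label{lem:probe}
Let $(g,h)$ be admissible, $0<m<1/2$ and $k=1-m$. Put $a=g(k)/k$, $b=h(m)/k$
and $c=a+b$. Then $c\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] $g(t)\ge at$ for $t\le k$, and
$h(t)\ge\hat h(t):=b(1-t)-\frac{ck}m(m-t)^+$ for all $t$.
\item[(b)] If $t<o$ and $o\ge m$, then
$L(o,t)\le(o-t)\bigl(a+\frac cm(k-o)^+\bigr)$.
\item[(c)] If $t>o$ and $o\le k$, then
$L(o,t)\le(t-o)\bigl(b+\frac cm(o-m)^+\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $g-h$ is non-decreasing and $h(1)\ge0$,
\begin{equation}\label{eq:ck}
ck=g(k)+h(m)\ge g(k)+g(m)-g(1).
\end{equation}
By concavity the right side is at least $g(0)$, so $c\ge0$.

The first part of (a) is Lemma~\ref{lem:basic}(a). For the second, $\hat h$ is
affine on $[0,m]$ and on $[m,1]$, so it suffices to check $t=0,m,1$. The last
two are immediate, and $h(0)\ge h(k)-g(k)\ge bm-ak=\hat h(0)$.

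For (b), let $s=g(o)/o$, so that $L(o,t)\le(o-t)s$. If $o\ge k$, then
$s\le a$. If $m\le o<k$, then $g(m)\ge sm$, and concavity gives
$g(k)-g(1)\ge m\frac{g(o)-g(k)}{k-o}$. By \eqref{eq:ck},
\[
ck\ge sm+m\,\frac{so-ak}{k-o}=\frac{mk(s-a)}{k-o},
\]
that is, $s\le a+c(k-o)/m$. Part (c) is the reflection of (b). \qed
\end{proof}

\begin{lemma}\label{lem:two}
For every $B_e\ge1$, line~4 of Algorithm~\ref{alg:frame} can be carried out
with two queries and $O(1)$ operations so that
$2\,\Ex[L(o,Z)]\le\Ex[\gamma+\eta]$ for every grid point $o$.
\end{lemma}
\begin{proof}
\textbf{Case 1}: ($B_e\ge3$). Let $m=\lceil B_e/4\rceil/B_e$ and $k=1-m$. Both
are grid points, and $1/4\le m\le2/5$. Query $g(k)$ and $h(m)$, and define
$a,b,c,\hat h$ as in Lemma~\ref{lem:probe}. After a reflection if necessary,
$a\le b$, so $0\le c\le2b$. Define
\[
\omega(t)=t-\tfrac km(m-t)^+=\min\{t,\ t/m-k\}.
\]
For $t\ge1/4$ we have
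$t/m-k-(\frac52t-\frac35)=(\frac25-m)(\frac{5t}{2m}-1)\ge0$. Since also
$m\ge1/4\ge mk$, it follows that
\begin{equation}\label{eq:omega}
\omega(t)\ge\min\{t,\tfrac52t-\tfrac35\}>0,\qquad
m\,\omega(t)\ge\min\{\tfrac t4,\ t-\tfrac14\}.
\end{equation}

Choose $z\in[\frac14,\frac12]$ solving the piecewise linear equation
$c\,\omega(z)=b(4z-1)$. A solution exists, because the left side is at least
the right side at $1/4$ and at most the right side at $1/2$. Round $z$ to $Z$,
and set $\gamma=aZ$ and $\eta=\hat h(Z)$. As $Z\le k$, these values are allowed
by Lemma~\ref{lem:probe}(a). Moreover,
\[
\Ex[\gamma+\eta]=az+\hat h(z)=b(1-2z)+c\,\omega(z)=2bz .
\]
Since $\Ex[L(o,Z)]=L(o,z)$, it remains to prove $L(o,z)\le bz$ for $o\ne z$.

\textbf{Case 1.1}: ($o<z$). Here $o<z\le2m$, so $(o-m)^+\le o/2$, and
$z-o\le m$ if $o>m$. By Lemma~\ref{lem:probe}(c),
$L(o,z)\le b(z-o)+co/2\le bz$.

\textbf{Case 1.2}: ($o>z$). A grid point above $1/4$ is at least $m$. So
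Lemma~\ref{lem:probe}(b) applies, and with $a=c-b$ it gives
\[
L(o,z)-bz\le\frac cm(o-z)\max\{m,1-o\}-bo .
\]
As $c=b(4z-1)/\omega(z)$, it suffices to show that
\[
(4z-1)\,\frac{o-z}{o}\,\max\{m,1-o\}\le m\,\omega(z).
\]
We have $\frac{o-z}o\le1-z$ and $\frac{(o-z)(1-o)}o\le(1-\sqrt z)^2$. By
\eqref{eq:omega}, we are left with
\[
(4z-1)(1-z)\le\min\{z,\tfrac52z-\tfrac35\},\qquad
(4z-1)(1-\sqrt z)^2\le\min\{\tfrac z4,\ z-\tfrac14\}.
\]
In the first inequality, the two differences are $(2z-1)^2$ and
$4z^2-\frac52z+\frac25$, and the latter has negative discriminant. In the
second, put $y=\sqrt z\in[\frac12,1]$. The bound $z-\frac14$ follows from
$(1-y)^2\le\frac14$. The bound $z/4$ is the product of $(2y-1)(1-y)\le y^2/4$
and $(2y+1)(1-y)\le1$.

\textbf{Case 2}: ($B_e\le2$). Let $a=g(1)$ and $b=h(0)$. Then $a+b\ge0$,
$g(t)\ge at$ and $h(t)\ge b(1-t)$. By reflection assume $|a|\le b$. Put
$z=b/(3b-a)\in[\frac14,\frac12]$, with $z=\frac12$ if $b=0$. Then
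$az+b(1-z)=2bz$. Also $a(1-z)\le bz$, because for $b>0$ the difference is
$(b-a)^2/(3b-a)$. Since $L(0,t)\le bt$ and $L(1,t)\le a(1-t)$, every $Z$ with
mean $z$ has $\Ex[L(o,Z)]\le bz$ for $o\in\{0,1\}$.

If $B_e=1$, query $a$ and $b$, round $z$ to $Z$, and set $\gamma=aZ$ and
$\eta=b(1-Z)$. The claim follows.

If $B_e=2$, toss a fair coin before querying. On heads, set $Z=\frac12$ and
query $\gamma=g(\frac12)$ and $\eta=h(\frac12)$. This branch is invariant under
reflection. On tails, query $a$ and $b$, let $Z=\frac12$ with probability
$4z-1$ and $Z=0$ otherwise, and set $\gamma=aZ$ and $\eta=b(1-Z)$. Overall
$\Ex[Z]=z$. With $\xi=g(\frac12)-\frac a2\ge0$ and
$\zeta=h(\frac12)-\frac b2\ge0$,
\[
\Ex[\gamma+\eta]=2bz+(\xi+\zeta)/2 .
\]
Only $o=\frac12$ remains. From $g(\frac12)-h(\frac12)\le g(1)-h(1)\le a$ we get
$\xi\le\zeta+\frac{a+b}2$. As $\Pr[Z=0]=1-2z\le\frac12$,
\[
2\,\Ex[L(\tfrac12,Z)]\le2(1-2z)\Bigl(\frac a2+\xi\Bigr)
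\le\frac{(1-2z)(3a+b)}2+\frac{\xi+\zeta}2 .
\]
The first term on the right vanishes if $b=0$. Otherwise it equals
$\frac{(b-a)(3a+b)}{2(3b-a)}$, which is at most $2bz$ because
$(b-a)(3a+b)\le3b^2$. \qed
\end{proof}

\begin{theorem}\label{thm:two}
If $f$ is DR-submodular and $f(\zero),f(\bB)\ge0$, then $2n$ queries and $O(n)$
other operations suffice to find a lattice point $\bx$ with
$\Ex[f(\bx)]\ge\OPT/2$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:frame} with $X_0=Y_0=0$ and the rule of
Lemma~\ref{lem:two}, and apply Lemma~\ref{lem:telescope} with $r=1$. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first two bounds hold for every choice of the box. We write
$\bar\bx=(\bx(e)/B_e)_{e\in E}$. We use Hoeffding's inequality \cite{hoeffding}:
a sum of $N$ terms, each in an interval of length $\ell$, exceeds its mean by
$t$ with probability at most $\exp(-2t^2/(N\ell^2))$, if the terms are
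independent or are sampled without replacement.

We begin with the guarantee. The next proposition is the standard symmetry
argument of \cite{fmv,vondrak} (compare \cite{mf}), included for completeness.

\begin{proposition}
Fix $A_0,A_1,\epsilon>0$. For every algorithm with $\exp(o(n))$ queries and all
large even $n$, there is a non-negative DR-submodular $f$ with
$|D_0-A_0|,|D_1-A_1|\le\epsilon$ on which
$\OPT-\Ex[f(\bx)]\ge\frac{A_0A_1}{A_0+A_1}-\epsilon$.
\end{proposition}
\begin{proof}
Let $A=A_0+A_1$, and let $\lambda>0$ be a small constant. Split $E$ uniformly
at random into two halves, and let $p,p'$ be the averages of $\bar\bx$ on them.
With $s=\frac{p+p'}2$ and $d=\frac{p-p'}2$, put
\[
F=-A_0(1-s)^2-A_1s^2,\qquad f=F+A\bigl((|d|-\lambda)^+\bigr)^2 .
\]
The derivatives of $f$ in $p$ and $p'$ are $A_0-A(s\mp\phi(d))$, where
$\phi(d)=\operatorname{sign}(d)(|d|-\lambda)^+$ is $1$-Lipschitz. They are
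non-increasing in both $p$ and $p'$, so $f$ is DR-submodular. We have
$f(\zero)=-A_0$, $f(\bB)=-A_1$ and $f\le-A_0(1-p)(1-p')-A_1pp'\le0$. The point
$(p,p')=(1,0)$ shows that $\OPT\ge-A\lambda$.

The function $F$ does not depend on the split, and $F\le-A_0A_1/A$. A fixed
point has $|d|>\lambda$ with probability at most $2\exp(-\lambda^2n)$. So with
probability $1-o(1)$, all queries and the output of the run on $F$ have $f=F$,
and the run on $f$ is the same. The expected shortfall is thus at least
$(1-o(1))(A_0A_1/A-A\lambda)$, and some split attains this bound. Adding a
constant makes $f$ non-negative. \qed
\end{proof}

Next we consider the number of queries. On a large box a single answer can
carry many bits, so we bound volumes and do not count answers. As usual,
algorithms are assumed to be measurable.

\begin{theorem}
For large $n$, every randomized $1/2$-approximation algorithm for non-negative
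DR-submodular functions makes at least $q=\lfloor n/10^5\rfloor$ queries in the
worst case.
\end{theorem}
\begin{proof}
Draw $w$ uniformly from $[0,1]^E$, put $v=w-\frac12\one$, and let
\[
f_w(\bx)=\langle w,\bar\bx\rangle\,\langle\one-w,\one-\bar\bx\rangle .
\]
This weighted directed cut is non-negative and has non-positive second
derivatives, so it is DR-submodular. Taking $\bar\bx$ to be the indicator of
$\{e:w_e>\frac12\}$ gives $\Ex[\OPT]\ge\frac9{64}n(n-1)$. By the inequality of
arithmetic and geometric means,
\[
f_w(\bx)\le(n/4+C)^2\le n^2/4,\qquad\text{where }
C=\langle v,\bar\bx-\tfrac12\one\rangle .
\]
We show that the output of an algorithm with fewer than $q$ queries has
$\Pr[C>n/100]=o(1)$. Its expected value is then at most $(0.26^2+o(1))n^2$.
Since $0.26^2<9/128$, the theorem follows.

Fix the random choices of the algorithm. The answer to a query $\bx$ is
determined by $\langle v,\one\rangle$ and $\langle v,\bar\bx\rangle$. By
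orthogonalizing and padding, we may assume that the algorithm observes
$s_i=\langle u_i,v\rangle$ for $i=1,\dots,q$, where the $u_i$ are orthonormal
and $u_i$ depends only on $s_1,\dots,s_{i-1}$. A transcript $s\in\mathbb R^q$
determines the output and an affine subspace $H_s$ of dimension $n-q$ that
contains $v$. By $q$ applications of Fubini's theorem,
\[
\Pr[C>n/100]=\int_{\|s\|\le\sqrt n/2}\operatorname{vol}_{n-q}(K_s)\,ds,
\]
where $K_s$ is the set of $v\in H_s\cap[-\frac12,\frac12]^E$ with $C>n/100$.

By the Cauchy--Binet formula, the squared maximal minors of an orthonormal
basis for the directions of $H_s$ sum to $1$. So for some set $J$ of $n-q$
coordinates, projecting $H_s$ onto $\mathbb R^J$ multiplies volume by at least
$\binom nq^{-1/2}$. Every point in the image of $K_s$ lies in
$[-\frac12,\frac12]^J$ and satisfies
\[
\sum_{e\in J}v_e\bigl(\bar\bx(e)-\tfrac12\bigr)>\frac n{100}-\frac q4
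\ge\frac n{200}.
\]
By Hoeffding's inequality with $\ell=\frac12$, the image has volume at most
$\exp(-n/5000)$. The ball of transcripts has volume at most
$(\pi\mathrm en/(2q))^{q/2}$, and $\binom nq\le(\mathrm en/q)^q$. Hence
\[
\Pr[C>n/100]\le(4n/q)^q\exp(-n/5000)
\le\exp\bigl((13-20)\,n/10^5\bigr)=o(1),
\]
as required. \qed
\end{proof}

Finally, the randomness in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:det}
Already for $n=1$, a deterministic algorithm that satisfies \eqref{eq:main}
needs $\Omega(\log\log\log B)$ queries. On a real interval, no bounded number
of queries suffices.
\end{theorem}
\begin{proof}
Write $t=x/B$. For $0<\theta\le1/4$ with $B\ge4/\theta^2$, let
\[
f_\theta(t)=\begin{cases}\min\{t,\ \theta^2-2\theta t\}&\text{if }t\le\theta,\\
-t^2&\text{if }t\ge\theta.\end{cases}
\]
The line $\theta^2-2\theta t$ is tangent to $-t^2$ at $\theta$, so $f_\theta$
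is concave. We have $f_\theta(0)=0$, $f_\theta(1)=-1$, and $f_\theta(t)=t$ for
$t\le\theta^2/2$. The interval $[\theta^2/4,\theta^2/2]$ contains a grid point,
so $\theta^2/4\le\OPT\le\theta^2$. Thus \eqref{eq:main} requires an output of
value at least
\[
\frac{\OPT^2}{2\,\OPT+1}\ge\frac{\theta^4}{32}>\theta^8 .
\]
Such an output lies in $I_\theta=(\theta^8,\theta)$. Outside $I_\theta$, the
value $f_\theta(t)$ is either $t$ or $-t^2$.

Take $\theta_j=4^{-8^j}$ for $j\ge0$. The intervals $I_{\theta_j}$ are
disjoint, and $N=\Theta(\log\log B)$ of these parameters satisfy
$B\ge4/\theta_j^2$. Across the $N$ functions, each query has at most three
possible answers, while the outputs must all differ. So at least $\log_3N$
queries are needed. On a real interval, $N$ can be arbitrarily large. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

The best possible value-dependent guarantee for DR-submodular maximization over
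a box has randomized query complexity $\Theta(n)$, whatever the size of the box
and the sign of the function. It covers profit maximization with arbitrary
capacities and costs. For the ratio $1/2$ alone, two queries per coordinate are
enough. We have not optimized the constant $28$, and the deterministic query
complexity of \eqref{eq:main} as a function of both $n$ and $B$ is left open.

\end{document}
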